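# Joint Transmission with More Than Two Base Stations – A Square-Root Law for Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coordinated Multi-Point (CoMP) networks with Joint Transmission (JT), all Base Stations (BSs) that send a packet must use the same time-frequency block. If at most two BSs cooperate, the Goldberg–Seymour theorem shows that this alignment costs at most one spare block per subframe. We determine the worst-case cost for larger groups, up to logarithmic factors. We consider one-block packets, BSs in the plane with bounded density and cooperation range, and a large number $S$ of blocks. On the hexagonal layout, with at most three mutually adjacent BSs per packet, we prove that $\sqrt S/\log^4S$ spare blocks are insufficient in three senses. Some demands in the capacity region do not fit into the enlarged subframe. For demands that do fit into $S$ blocks, it is NP-hard to find a schedule in the enlarged subframe. Finding one also requires communication over unbounded distances. Conversely, $O(\sqrt{S\log S})$ spare blocks remove all three obstacles, by an algorithm that communicates over distance $O(\sqrt S)$ and runs in polynomial time for each fixed $S$. If at most two BSs cooperate, we show that $O(\log S)$ spare blocks suffice for decentralized scheduling.

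**Keywords:** Coordinated Multi-Point (CoMP), Joint Transmission, Scheduling, Hypergraph Edge Coloring, Hardness of Approximation, Local Algorithms.

## I. Introduction

Joint Transmission (JT) lets several Base Stations (BSs) send the same packet to a user near a cell boundary, turning interference into useful signal [2]. The cooperating BSs must transmit in the same block of the subframe. Since the cooperating groups overlap, the choice of a block in one cell constrains the next cell, and these constraints can extend across the network.

Grebla, Birand, van de Ven, and Zussman [1] formalized this as the OFDMA Joint Scheduling (OJS) problem, with two BSs per joint transmission. They showed that assigning the blocks is a multigraph edge-coloring problem. Among the questions they left open are transmission by more than two BSs and the effect of decentralization. Three BSs is a natural case, because three cells meet at every corner of the hexagonal layout.

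We address both questions by counting *spare blocks*. Suppose a subframe of $S$ blocks is enlarged to $S+c$ blocks. How large must $c$ be so that

1. every demand that $S$ blocks can carry on average, by time sharing, fits into one subframe?
2. a polynomial-time algorithm can schedule every demand that fits into $S$ blocks?
3. the BSs can schedule every such demand using information from a distance that does not grow with the network?

For pairs, the Goldberg–Seymour theorem and its algorithmic version answer the first two questions with $c\le1$ [3], [4]. We show that once three BSs may cooperate, all three answers are $S^{1/2+o(1)}$. The lower bounds hold on the hexagonal layout. The upper bounds hold for every layout in the plane with bounded density and cooperation range.

**Table I.** Worst-case number of spare blocks, for one-block packets and large $S$.

| Goal | At most two BSs | Three BSs, hexagonal layout | Any bounded range |
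|---|---|---|---|
| Match time sharing | $\le1$ [3] | $>\sqrt S/\log^4S$ | $O(\sqrt{S\log S})$ |
| Polynomial time for fixed $S$ | $\le1$ [4] | $>\sqrt S/\log^4S$, unless P = NP | $O(\sqrt{S\log S})$ |
| Bounded communication distance | $O(\log S)$ | $>\sqrt S/\log^4S$ | $O(\sqrt{S\log S})$ |

The last two lower bounds are perhaps unexpected. Spare blocks let a scheduler interrupt each block along many short cuts, so no individual block has to be consistent over a long distance. Nevertheless, we construct demands for which the blocks *collectively* store a bit. Every schedule with few spare blocks must choose a value for this bit and keep it across the network. The reason is that a gradual change of value passes through a mixture of the two states, and any such mixture misses some demand by about $\sqrt S$.

Our contributions are thus (i) nearly matching bounds for all three questions when more than two BSs cooperate, and (ii) a decentralized algorithm with logarithmic overhead for the pairwise model of [1]. These are asymptotic worst-case results. The lower bounds use constructed demands and very large $S$, and they make no numerical prediction for current systems.

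Section II reviews earlier work and Section III defines the model. Section IV presents the lower bounds and Section V the algorithms. Section VI interprets them in terms of the capacity region, and Section VII concludes. The proofs are collected in Appendix A.

## II. Related Work

For pairs, [1] proves that OJS is NP-hard and gives approximation algorithms. The Goldberg–Seymour theorem was proved in [3], and a polynomial-time version is given in [4]. Rohwedder and Schnaars [5] combine it with iterative rounding to obtain constant additive losses in graph scheduling. Distributed algorithms are known for Vizing's bound in simple graphs [6] and for the Vizing and Shannon bounds in multigraphs [7]. For the large multiplicities that arise in JT, the latter bounds can exceed the optimum by a constant factor.

For larger groups, block assignment is hypergraph edge coloring. Work on the ratio between its integral and fractional optima is surveyed in [8]. Weighted coloring of cellular interference graphs is studied in [9], [10], mainly in terms of ratios to the clique bound. We study the additive difference from the fractional and integral optima. To our knowledge, its order was not known for geometric networks.

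Our algorithm for general groups combines familiar tools: shifted partitions [11], applied to local fractional scheduling in [12]; sampling from a fractional solution [13]; and local derandomization by conditional probabilities [14].

The main work is in the lower bound, which also borrows several ideas. Amplifying a failure of integrality to a square-root discrepancy comes from [15]. Making the demands independent of a hidden solution follows the zero-knowledge idea of [16]. We use planar gadgets in the style of [17], [18], four-wise independent sketches [19], and Maurey's sampling argument [20]. The use of dyadic scales resembles total-variation recovery in compressed sensing [21]. The additional difficulty here is that a BS can check only a constant number of counts, and the object being checked may change from place to place.

## III. Network Model

The BSs are finitely many points in the plane at mutual distance at least $1$. A *cluster* is a nonempty set of BSs of diameter at most $R$. The cooperation range $R\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it. We write $\log$ for the logarithm to base $2$.

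**Definition 1.** A network is *hexagonal* if its BSs are the points of a parallelogram in the unit triangular lattice and $R=1$. Its clusters are single BSs, adjacent pairs, and mutually adjacent triples.

Each packet has a prescribed cluster and occupies one block, with the same index, at every BS of that cluster. Packets are already available at their clusters. Thus we study the wireless part of OJS, and the lower bounds hold however large the backhaul capacity is.

### A. Subframe model

A *demand* $d$ gives the number $d_e$ of packets of each cluster $e$. A *pattern* is a possibly empty set of pairwise disjoint clusters. A *schedule* of $d$ with $T$ blocks is a list of $T$ patterns in which every $e$ appears exactly $d_e$ times. A *cover* of $d$ is a multiset of patterns in which every $e$ appears at least $d_e$ times. Deleting surplus appearances turns a cover into a schedule.

Let $\chi(d)$ be the least number of blocks in a schedule of $d$. For a real vector $x\ge0$, let $\chi^*(x)$ be the least total weight of a nonnegative combination of patterns that dominates $x$. Then $\chi^*(x)\le S$ if and only if some random pattern contains each $e$ with probability $x_e/S$. In other words, $S$ blocks carry $x$ by time sharing.

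**Proposition 1** (Goldberg–Seymour theorem [3]). *If only clusters of size at most two have packets, then $\chi(d)\le\lceil\chi^*(d)\rceil+1$.*

The theorem in [3] concerns the pairs. Single transmissions can then be put into free blocks, because every BS has load at most $\chi^*(d)$.

As in [1], packets may have nonnegative utilities. Let $U_e(k)$ be the sum of the $k$ largest utilities at cluster $e$, or of all of them if $k>d_e$. Interpolate $U_e$ linearly between integers, so that it is concave and nondecreasing. The value

$$\mathrm{OPT}^*(S)=\max\Big\{\sum_eU_e(x_e):\ \chi^*(x)\le S\Big\}$$

is at least the utility of any set of packets that fits into $S$ blocks.

### B. Decentralized scheduling

**Definition 2.** An algorithm has *radius* $r$ if the blocks given to a cluster depend only on $S$, $R$, and the BS positions and packets within distance $r$ of that cluster. A randomized algorithm may also use random bits shared by all BSs.

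In a hexagonal network with backhaul links between adjacent BSs, radius $r$ corresponds to $\Theta(r)$ rounds of message exchange, with messages of unrestricted size.

## IV. Three Cooperating BSs – Lower Bounds

The following theorem is our main result.

**Theorem 1.** *For every sufficiently large integer $S$, the following hold for hexagonal networks, with $c=\lfloor\sqrt S/\log^4S\rfloor$.*

*(a) There is a demand $d$ with $\chi^*(d)\le S$ and $\chi(d)>S+c$.*

*(b) It is NP-hard to distinguish demands with $\chi(d)\le S$ from demands with $\chi(d)>S+c$.*

*(c) For every $r\ge1$ and every algorithm of radius $r$, there is a demand with $\chi(d)\le S$ that the algorithm schedules in $S+c$ blocks with probability at most $1/2$. For fixed $S$, the network has $O(r)$ BSs.*

In part (b), $S$ is a constant and the network grows. With unit utilities, it shows that attaining the $S$-block optimum of OJS remains NP-hard with $c$ spare blocks. Part (c) needs no complexity assumption.

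Throughout this section, $m$ is the largest even integer with $2^m\le S$, and

$$N=2^m,\qquad w=m+4,\qquad X=\mathbb F_2^w.$$

Thus $N\le S<4N$. Asymptotic notation refers to $S\to\infty$. Norms and inner products of functions on $X$ use counting measure.

### A. Simulating an array of tests

We first replace the network by a more convenient object.

**Definition 3.** An *array* is a rectangular grid of *sites*. Each site $v$ has a *test* $p_v:X\to\mathbb F_2$, which is a polynomial of degree at most two with $p_v(0)=0$. We write $a_v=(-1)^{p_v}$. Each pair of adjacent sites has a set of *shared* coordinates.

An *assignment* gives each site a word $x_v\in X$ such that adjacent sites agree on their shared coordinates. A distribution on assignments is *fair* if, at every site, $p_v(x_v)$ is uniform on $\mathbb F_2$ and every two coordinates of $x_v$ are uniform on $\mathbb F_2^2$.

Each block of a schedule will encode an assignment, with occasional errors. Counting the words that appear at a site leads to the next definition.

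**Definition 4.** An *$\eta$-profile* consists of functions $f_v:X\to\mathbb Z$, nonnegative except possibly at $0$, such that:

- (P1) $\|f_v\|_1\le9N$ and $|\sum_xf_v(x)-N|\le\eta$ at every site;
- (P2) $|\langle a_v,f_v\rangle|\le\eta$ at every site;
- (P3) for adjacent $v,v'$, the marginals of $f_v$ and $f_{v'}$ on the shared coordinates are within $\eta$ in $\ell_1$.

**Lemma 1.** *For fixed large $S$, an array can be converted in polynomial time into a hexagonal network and a demand $d$ with the following properties.*

*(a) If there is a fair distribution, then $\chi^*(d)\le S$. If the uniform distribution on some list of $N$ assignments is fair, then $\chi(d)\le S$.*

*(b) Every schedule of $d$ with $S+c$ blocks determines an $\eta$-profile, where $\eta=O(\sqrt N/m^2)$ does not depend on the array.*

*(c) The sites occupy congruent parallelograms of side $O(m)$, arranged as in the array. The demands of the clusters meeting site $v$ depend only on its test and its shared coordinates. The function $f_v$ depends only on the blocks given to these clusters.*

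### B. Rigid zones

Write a word as $x=(\omega,t_0,t_1,t_2,t_3)$ with $\omega\in\mathbb F_2^m$, and define

$$\beta_k(x)=t_k+\omega_{2k+1}+\omega_{2k+2},\qquad k=0,1,2,3.$$

Let $V$ be the common kernel of these four linear forms. Its $16$ cosets correspond to the values of $(\beta_0,\dots,\beta_3)$, and each coset contains one word for each $\omega$. On a coset, the coordinates of $x$ are affine functions of $\omega$ with distinct nonzero linear parts. Hence any two coordinates are uniform, whichever coset is chosen.

For $f:X\to\mathbb R$, let $Pf$ be obtained from $f$ by subtracting its mean on each coset. Put $\theta=\sqrt N/m^{7/4}$, and let $\ell$ be the power of two with $9N/\theta\le\ell<18N/\theta$.

The next lemma is the central step. One test per site is enough to detect that a function is far from constant on the cosets, even when the function varies between sites.

**Lemma 2.** *For large $S$, there are tests $p_v$ on an $\ell\times\ell$ grid, each balanced on every coset of $V$, with the following property. Suppose that real functions $f_v$ on $X$ satisfy*

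$$\|f_v\|_1\le9N,\qquad|\langle a_v,f_v\rangle|\le\theta,\qquad\|f_v-f_{v'}\|_1\le\theta/2$$

*for all sites $v$ and all adjacent $v,v'$. Then $\|Pf_v\|_2\le\sqrt N/25$ at some site.*

A *zone* is an $(\ell+1)\times(\ell+1)$ square of sites in which adjacent sites share all coordinates. An $\ell\times\ell$ corner carries the tests of Lemma 2. The other sites are *free*, and they carry the test $\omega_1$ unless we specify another. Since profiles are integer-valued, a zone cannot mix different cosets.

**Lemma 3.** *Let $S$ be large and let $\eta$ be as in Lemma 1. In every $\eta$-profile, each zone has a unique coset $C$ such that $\|f_v-\mathbf 1_C\|_1\le N/100$ at all of its sites.*

We call the value of $(\beta_0,\dots,\beta_3)$ on $C$ the *state* of the zone. To prove Theorem 1, we pass states between zones through shared coordinates and constrain them by tests at free sites.

## V. Scheduling Algorithms

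In this section and its proofs, distances are measured in units of $R$, so clusters have diameter at most $1$. All squares are half-open. The *anchor* of a cluster is its lexicographically first BS. The tiles of a square tiling fall into four *parity classes*, according to their row and column modulo $2$.

A unit square contains the anchors of $O(1)$ clusters. Label each cluster by the coordinates modulo $3$ of the unit square containing its anchor, and by its rank among the clusters anchored there. Distinct clusters with equal labels are disjoint. This local rule partitions all clusters into $\Delta=O(1)$ *standard patterns*.

### A. Clusters of any size

Put $L=\lceil\sqrt S\rceil$, $k=\lceil S/(L-2)\rceil$, and $D=\sqrt{2S\ln S}$. For $0\le j<L$, *shift $j$* is the tiling by squares of side $L$ with corners in $(j,j)+L\mathbb Z^2$. A cluster is split by at most two shifts. Let $J(e)$ consist of the first $L-2$ shifts that do not split $e$.

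**Algorithm JT-SHIFT**

1. For each square $Q$ of each shift $j$, consider the clusters $e\subseteq Q$ with $j\in J(e)$. Find values $x_e^{(j)}$ that attain $\mathrm{OPT}^*(S)$ for these clusters.
2. Reserve $k$ blocks for each shift. In each of its squares, fill these blocks with independent random patterns having marginals $x_e^{(j)}/S$.
3. Add $\lceil D\rceil$ copies of every standard pattern.
4. Let each cluster send its most valuable packets in the blocks it has received.

The random choices in step 2 can be fixed deterministically in four local phases, as the proof shows.

**Theorem 2.** *For fixed $R$ and large $S$, the deterministic version of JT-SHIFT has radius $O(\sqrt S)$, uses $S+O(\sqrt{S\log S})$ blocks, and obtains utility at least $\mathrm{OPT}^*(S)$. It runs in polynomial time for each fixed $S$. With unit utilities, it schedules every demand with $\chi^*(d)\le S$.*

### B. Clusters of at most two BSs

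The lower bounds rely on schedules that cannot be changed gradually into each other. For pairs, a few spare blocks always make such a change possible. A *step* adds one pattern to a cover or deletes one from it.

**Lemma 4.** *Suppose that only clusters of size at most two are used, and let $T\ge2$. Any two covers of $d$ with at most $T$ patterns are connected by $O(T^3)$ steps, through covers of $d$ with at most $T+O(\log T)$ patterns.*

The algorithm lays these steps out in space. Let $M=O(S^3)$ bound the number of steps for $T\le2S$. Tile the plane by squares of side $2M+5$, and process the four parity classes in turn.

**Algorithm JT-BLEND** (for a tile $Q$ of the current class)

1. Let $\mathcal E$ be the set of clusters anchored in $Q$. Let $\operatorname{dist}(e)$ be the distance from $e$ to $\mathcal E$ in the intersection graph of clusters. Let $\mathcal D$ consist of the clusters already scheduled with $\operatorname{dist}(e)\le M+1$.
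2. Find a schedule $\psi$ of $\mathcal E\cup\mathcal D$ with $S+1$ blocks.
3. On $\mathcal D$, connect the current schedule to $\psi$ by Lemma 4, padding with idle steps to length $M$. Put each added pattern into an unoccupied block, and leave all other patterns in place.
4. Give each $e\in\mathcal D$ exactly $d_e$ of the blocks it holds after $M+1-\operatorname{dist}(e)$ steps. Schedule $\mathcal E$ by $\psi$, using the blocks in which the patterns of $\psi$ end up.

**Theorem 3.** *Fix $R$, let $S$ be large, and suppose that only clusters of size at most two have packets. JT-BLEND is deterministic, has radius $O(S^3)$, and schedules every demand with $\chi^*(d)\le S$ in $S+O(\log S)$ blocks.*

## VI. Capacity and Deadlines

With reliable transmissions and unrestricted backhaul, the closure of the capacity region is $\Lambda=\{\lambda\ge0:\chi^*(\lambda)\le S\}$ [22]. This region allows packets to wait for many subframes.

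Suppose instead that a batch $d$ arrives in every subframe and must be sent within it. For a class of networks, let $\rho(S)$ be the supremum of the values $\rho$ such that every integer batch in $\rho\Lambda$ can meet this deadline.

**Corollary 1.** *If at most two BSs cooperate, then $1-\rho(S)\le1/S$. For hexagonal networks and large $S$,*

$$\frac1{3\sqrt S\log^4S}\ \le\ 1-\rho(S)\ \le\ O\Big(\sqrt{\frac{\log S}{S}}\Big).$$

Thus guaranteeing a $1-\varepsilon$ fraction of the capacity region under this deadline takes $O(1/\varepsilon)$ blocks for pairs, and $\varepsilon^{-2+o(1)}$ blocks for triples on the hexagonal layout.

## VII. Conclusions

For one-block packets and bounded cooperation range in the plane, a third cooperating BS raises the worst-case cost of block alignment from at most one block to $S^{1/2+o(1)}$ blocks. Larger groups do not raise the exponent further. For each large fixed $S$, the same threshold separates NP-hard from polynomial-time scheduling, and global from local scheduling.

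The exact logarithmic factors remain open. We also do not know whether a constant number of spare blocks suffices for local scheduling of pairs, or how the cost behaves for randomly placed users.

## Appendix A. Proofs

### Proof of Lemma 1

*Step 1: realizing a Boolean relation.* A *box* is an $h\times h$ lattice parallelogram. A *port* is a pair cluster that crosses its boundary.

Fix a Boolean relation on finitely many ports, at prescribed relative positions on the boundary. We claim that, for all large $h$, there are a set $A$ of BSs in the box, including the inner BS of every port, and a family of *internal* clusters contained in $A$, such that:

- each BS of $A$ lies in at most three of the internal clusters and ports;
- a set of ports can be completed by internal clusters to cover each BS of $A$ exactly once if and only if its indicator vector satisfies the relation.

A *wire* is a lattice path whose consecutive pairs are clusters. In an exact cover, its pairs are alternately used and unused. Its value at an end is $1$ if the pair at that end is used. The two ends have equal or opposite values, according to the parity of the length. We join wires by three kinds of nodes.

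- ONE is a BS at which at most three wires end. Exactly one of them has value $1$.
- FREE is a BS with a singleton cluster, at which one wire ends. It imposes no condition.
- EQ is a triple cluster with one wire ending at each of its BSs. The three values are equal.

The clause $x\vee y$ is $\mathrm{ONE}(\neg x,\neg y,z_1)$, with $z_1$ ending in FREE. The clause $x\vee y\vee z$ is realized by

$$\mathrm{ONE}(\neg x,z_1,z_2),\qquad\mathrm{ONE}(z_2,y,z_3),\qquad\mathrm{ONE}(z_3,z_4,\neg z),$$

with $z_1,z_4$ ending in FREE. The gate $z=x\wedge y$ consists of the clauses $\neg z\vee x$, $\neg z\vee y$, and $z\vee\neg x\vee\neg y$, with EQ nodes copying the variables. It has a plane drawing with its three terminals on the outside.

We can therefore realize every planar Boolean circuit. Crossings in a circuit can be replaced by planar subcircuits [18]. Take a circuit that decides the relation, and end its output in a ONE node of degree one.

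The result is a fixed plane graph of maximum degree three. On a fine enough lattice, its edges can be routed as internally disjoint paths, with a lattice triangle at each EQ node. To change the parity of a wire, replace one of its edges by the other two sides of a lattice triangle. This proves the claim. Only finitely many relations and port arrangements occur below, so one absolute constant $h$ serves for all of them.

*Step 2: building a site.* Put $n=w+2$, which is even. A site is an $n\times n$ grid of boxes. Write its test as $p_v(x)=\sum_{i,j\le w}\alpha_{ij}x_ix_j$. There are three kinds of ports.

- *Word ports.* For $i\le w$, consecutive boxes in row $i$ are joined by a port, and so are consecutive boxes in column $i$. Each box requires its row ports to be equal and its column ports to be equal. Box $(i,i)$ also equates the two values. Hence row $i$ and column $i$ carry one bit $x_i$. The row or column continues into an adjacent site exactly when coordinate $i$ is shared with it.
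- *Result port.* Boxes $(w+1,w+1)$ and $(w+1,w+2)$ are joined by a port carrying a bit $y$.
- *Sum ports.* These follow a directed Hamiltonian cycle of the $n\times n$ grid. In box $(i,j)$ with $i,j\le w$, the outgoing bit is the incoming bit plus $\alpha_{ij}x_ix_j$. Box $(w+1,w+1)$ adds $y$. Every other box adds $0$.

Summing around the cycle shows that an exact cover of all the sets $A$ of a site has $y=p_v(x)$. Conversely, each word $x$ admits exactly two settings of the sum ports, and they are complementary.

*Step 3: the demand.* The *data* of a box are the distinct bits among $x_1,\dots,x_w,y$ that its ports carry. There are at most two of them. Its *view* consists of the data and the incoming sum bit. A box has at most eight views, and each view determines all its ports. Fix one exact cover for each view.

Let $d_e^*$ be $N$ times the fraction of views whose cover uses $e$. For a port this equals $N/2$ from either side, so $d^*$ is well defined. It is integral, and $\sum_{e\ni b}d^*_e=N$ for every BS $b$ in a set $A$.

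Let $\pi_0$ be the pattern formed by the covers of the all-zero views. It contains no port. Define

$$d_e=\max\{0,\ d_e^*-8n^2\}+(S-N)\,\mathbf 1[e\in\pi_0].$$

All other clusters have demand zero. Every BS in a set $A$ has load at least $S-24n^2$.

*Step 4: part (a).* Draw an assignment from a fair distribution, and at each site choose one of the two settings of the sum ports uniformly. The view of every box is then uniform. The resulting pattern contains $e$ with probability $d_e^*/N$, so $\chi^*(d)\le N+(S-N)=S$.

Now suppose that the distribution is uniform on a list of $N$ assignments. We use the Beck–Fiala theorem [23]: vectors of $\ell_1$-norm at most $t$ can be given signs so that their sum has $\ell_\infty$-norm at most $2t$.

Fix a site, and choose a provisional setting of the sum ports for each assignment. Associate with each assignment a vector indexed by pairs (box, value of its data). For each box, the entry at the data seen by this assignment is $(-1)^{\text{incoming sum bit}}$. All other entries are zero. This vector has $\ell_1$-norm $n^2$, and changing the setting negates it.

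We can thus choose the settings so that every coordinate of the sum has absolute value at most $2n^2$. The data values of a box are equally frequent, so the count of each view is within $n^2$ of the uniform count. Hence the $N$ patterns use each $e$ at least $d^*_e-8n^2$ times. Adding $S-N$ copies of $\pi_0$ gives a cover of $d$.

*Step 5: parts (b) and (c).* Consider a schedule with $S+c$ blocks. Call a block *clean at $v$* if it uses every BS in the sets $A$ of site $v$. Each such BS is idle in at most $c+24n^2$ blocks. Thus the number of blocks that are not clean at $v$ is at most

$$u=h^2n^2(c+24n^2)=O(\sqrt N/m^2).$$

A clean block determines a word $x$ at $v$, and it uses the result port exactly when $p_v(x)=1$. Let $f_v(x)$ be the number of clean blocks with word $x$, and subtract $S-N$ from $f_v(0)$. Put $\eta=3u$.

We have $\|f_v\|_1\le2S+c\le9N$ and $N+c-u\le\sum_xf_v(x)\le N+c$, which gives (P1).

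The result port is used in exactly $N/2-8n^2$ blocks, and at most $u$ of these are not clean. Since $p_v(0)=0$, the value $\langle a_v,f_v\rangle$ equals $\sum_xf_v(x)$ minus twice the number of clean blocks using this port. Its absolute value is at most $c+16n^2+2u\le\eta$, which gives (P2).

A block that is clean at two adjacent sites gives them words that agree on the shared coordinates. At most $2u$ blocks are clean at only one of them, which gives (P3). Part (c) follows from the construction. ∎

### Proof of Lemma 2

We choose the tests at random and show that they work against a small family of approximations. We then show that every system $(f_v)$ has an approximation in this family.

*Step 1: a random test.* Choose $g$ uniformly from $V\setminus\{0\}$, and fix a linear form $\lambda$ with $\lambda(g)=1$. Choose a uniformly random polynomial $q$ of degree at most two on $X/\{0,g\}$, and view it as a function on $X$. Put $p=\lambda+q+q(0)$ and $a=(-1)^p$. Then $p(0)=0$ and $p(x+g)=p(x)+1$, so $p$ is balanced on every coset of $V$.

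We claim that every fixed $f:X\to\mathbb R$ satisfies

$$\Pr\big[\,|\langle a,f\rangle|\ge\tfrac12\|Pf\|_2\,\big]\ge\tfrac1{36}.\tag{1}$$

Assume $Pf\neq0$. Up to sign, $\langle a,f\rangle$ equals

$$Z=\sum_{x:\lambda(x)=0}(-1)^{q(x)}\big(f(x)-f(x+g)\big).$$

The signs in this sum are four-wise independent. To see this, translate four distinct points of the quotient so that one of them is $0$. Some linear form equals $1$ at two of the others, and some linear form equals $1$ at the last. Adding $1$ to each form and multiplying gives a quadratic that is $1$ at $0$ and vanishes at the other three points. Thus evaluation at any four points is a surjective linear map on quadratics.

Given $g$, it follows that $\mathbb EZ^2=\sigma_g^2$ and $\mathbb EZ^4\le3\sigma_g^4$, where

$$\sigma_g^2=\tfrac12\|f-f(\cdot+g)\|_2^2=\|Pf\|_2^2-\langle Pf,(Pf)(\cdot+g)\rangle.$$

By the Paley–Zygmund inequality, $Z^2\ge\sigma_g^2/2$ with conditional probability at least $1/12$.

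The last inner product averages to zero over $g\in V$, and $\sigma_0=0$. Hence $\sigma_g^2$ has mean at least $\|Pf\|_2^2$ over nonzero $g$. It never exceeds $2\|Pf\|_2^2$, so it is at least $\|Pf\|_2^2/2$ with probability at least $1/3$. This proves (1).

*Step 2: a small family.* Index the sites by $\{0,\dots,\ell-1\}^2$, and put $H=\log\ell=O(m)$. Let $v^{(j)}$ be obtained from $v$ by rounding both coordinates down to multiples of $2^j$. Set

$$\tau=m^{9/4},\qquad s_j=\lfloor4^j/\tau\rfloor\quad(0\le j\le H).$$

An *atom of level $j$* is the zero function or a function $\pm2^j\theta\,\mathbf 1_{\{x\}}$ with $x\in X$. There are $32N+1$ atoms at each level. Let $\mathcal F$ consist of all systems

$$\tilde f_v=\sum_{j=0}^H\tilde G_{j,v^{(j)}},$$

where each $\tilde G_{j,z}$ is an average of $s_j$ atoms of level $j$, or is zero if $s_j=0$. At level $j$ there are $\ell^2/4^j$ points $z$. Therefore

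$$\ln|\mathcal F|\le\sum_{j=0}^H\frac{\ell^2}{4^j}\,s_j\ln(32N+1)=O(\ell^2m^2/\tau)=o(\ell^2).$$

Say that $\tilde f$ *deceives* site $v$ if $|\langle a_v,\tilde f_v\rangle|<\frac12\|P\tilde f_v\|_2$. Choose the tests independently as in Step 1. By (1) and Hoeffding's inequality, a fixed $\tilde f$ deceives more than $\frac{71}{72}\ell^2$ sites with probability at most $\exp(-2\ell^2/72^2)$. By a union bound, we can fix the tests so that

$$\text{no member of $\mathcal F$ deceives more than }\tfrac{71}{72}\ell^2\text{ sites}.\tag{2}$$

*Step 3: approximation.* Let $(f_v)$ satisfy the hypotheses. Put $G_{H,0}=f_0$. For $j<H$ and each site $z$ whose coordinates are multiples of $2^j$, put $G_{j,z}=f_z-f_{z^{(j+1)}}$. Then

$$f_v=\sum_{j=0}^HG_{j,v^{(j)}},\qquad\|G_{j,z}\|_1\le2^j\theta.$$

For $j<H$, the bound holds because $z$ and $z^{(j+1)}$ are at most $2^{j+1}$ grid steps apart. For $j=H$, it holds because $9N\le\ell\theta$.

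Each $G_{j,z}$ is therefore the mean of a random atom of level $j$. Let $\tilde G_{j,z}$ be the average of $s_j$ copies of this atom, with all choices independent. This gives a random $\tilde f\in\mathcal F$.

An atom of level $j$ has $\ell_1$-norm at most $2^j\theta$. Hence a level with $s_j\ge1$ contributes variance at most $4^j\theta^2/s_j\le2\tau\theta^2$, both to the vector $\tilde f_v$ and to the scalar $\langle a_v,\tilde f_v\rangle$. The levels with $s_j=0$ contribute a deterministic error of $\ell_1$-norm at most $2\sqrt\tau\,\theta$. Consequently, at every site,

$$\mathbb E\Big[\|\tilde f_v-f_v\|_2^2+\langle a_v,\tilde f_v-f_v\rangle^2\Big]=O(H\tau\theta^2)=O(Nm^{-1/4}).$$

By Markov's inequality, there is an $\tilde f\in\mathcal F$ for which both $\|\tilde f_v-f_v\|_2$ and $|\langle a_v,\tilde f_v-f_v\rangle|$ are at most $\sqrt N/150$ at all but $o(\ell^2)$ sites.

Suppose that $\|Pf_v\|_2>\sqrt N/25$ everywhere. Since $P$ is an orthogonal projection, at all but $o(\ell^2)$ sites we have

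$$\|P\tilde f_v\|_2>\frac{\sqrt N}{30},\qquad|\langle a_v,\tilde f_v\rangle|\le\theta+\frac{\sqrt N}{150}<\frac{\sqrt N}{60}.$$

All these sites are deceived, which contradicts (2). ∎

### Proof of Lemma 3

Since $\eta=o(\theta)$, Lemma 2 applies to the corner of the zone. It gives a site whose function $f$ satisfies $\|Pf\|_2\le\sqrt N/25$.

Let $\mu=f-Pf$, and on each coset let $\kappa$ be an integer nearest to the value of $\mu$. As $f$ is integer-valued, $|\mu-\kappa|\le|\mu-f|$ pointwise, and so $|f-\kappa|\le2|Pf|$. Using integrality again,

$$\|f-\kappa\|_1\le\|f-\kappa\|_2^2\le4\|Pf\|_2^2<N/150.$$

If $\kappa$ were negative on a coset, the left side would be at least $N-1$. Hence its $16$ values are nonnegative integers. By (P1), their sum is within $1/150+\eta/N$ of $1$, and so it equals $1$. Thus $\kappa=\mathbf 1_C$ for some coset $C$.

Every site of the zone is within $2\ell$ steps of this one. By (P3), its function is within $2\ell\eta=o(N)$ of $f$ in $\ell_1$, which gives the stated bound. The coset is unique because indicators of distinct cosets are at distance $2N$. ∎

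### Proof of Theorem 1

*(a)* Take a single zone, and give one free site the test $\beta_0$. Assign the same uniformly random word of $X$ to all sites. This distribution is fair, so the demand of Lemma 1 has $\chi^*(d)\le S$.

A schedule with $S+c$ blocks would give a profile and, by Lemma 3, a coset $C$. The form $\beta_0$ is constant on $C$. At the chosen site we would have $|\langle a_v,f_v\rangle|\ge0.99N$, contrary to (P2).

*(b)* We first show how to impose a clause on the state of a zone. Let $l_1,\dots,l_s$, with $s\le3$, be literals of the form $\beta_k$ or $1+\beta_k$. Give a free site the test

$$p=\omega_1l_1+\dots+\omega_sl_s.$$

It has degree at most two and vanishes at $0$. On a coset where some literal is true, it is a nonzero linear form in $\omega$, and hence balanced. On any other coset it is identically zero, and as in (a), such a coset cannot be the state.

Now arrange zones in a rectangle. Adjacent sites in horizontally neighboring zones share $(\omega,t_0)$. Adjacent sites in vertically neighboring zones share $(\omega,t_1,t_2,t_3)$.

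If two cosets differ in $\beta_0$, the marginals of their indicators on $(\omega,t_0)$ have disjoint supports and are at distance $2N$. By Lemma 3 and (P3), $\beta_0$ is therefore constant along each row of zones. In the same way, $(\beta_1,\beta_2,\beta_3)$ is constant along each column.

Given a 3-CNF formula with three distinct variables per clause, use one row for each variable and one column for each clause. In each column, impose its clause on $(\beta_1,\beta_2,\beta_3)$. If variable $i$ is the $k$th variable of clause $j$, impose $\beta_0=\beta_k$ in zone $(i,j)$ by two clauses of size two. For fixed $S$, a zone has constant size, so Lemma 1 produces the demand $d$ in polynomial time.

If $\chi(d)\le S+c$, the values of $\beta_0$ on the rows satisfy the formula.

Conversely, a satisfying truth assignment specifies a coset for every zone. For each $\omega\in\mathbb F_2^m$, give all sites of a zone the unique word of its coset that begins with $\omega$. These $N$ assignments respect the shared coordinates. Every test is balanced on them, and every two coordinates at a site are uniform. By Lemma 1(a), $\chi(d)\le S$.

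*(c)* Take a single row of zones, joined as in (b). For $b\in\{0,1\}$, impose $\beta_0=b$ in the first zone, and let $d^b$ be the resulting demand. As in (b), $\chi(d^b)\le S$, and in every schedule of $d^b$ with $S+c$ blocks the last zone has $\beta_0=b$.

By Lemma 1(c), the two demands differ only in the first zone, and the state of the last zone is determined by the blocks of the clusters that meet it. A row of $O(r)$ zones puts these clusters at distance greater than $r$ from all clusters whose demands differ. The output of a radius-$r$ algorithm on the last zone then has the same distribution for $d^0$ and $d^1$. No output is correct for both, so the two success probabilities sum to at most $1$. ∎

### Proof of Theorem 2

The patterns chosen in different squares of one shift use disjoint sets of BSs. The number of blocks is

$$kL+\Delta\lceil D\rceil=S+O(\sqrt{S\log S}).$$

Put $\bar x_e=\frac1{L-2}\sum_{j\in J(e)}x^{(j)}_e$, and let $x^*$ attain $\mathrm{OPT}^*(S)$. The restriction of $x^*$ is feasible in each problem of step 1. By concavity,

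$$\sum_eU_e(\bar x_e)\ge\frac1{L-2}\sum_j\sum_{e:\,j\in J(e)}U_e(x_e^{(j)})\ge\frac1{L-2}\sum_j\sum_{e:\,j\in J(e)}U_e(x^*_e)=\mathrm{OPT}^*(S).$$

It therefore suffices to give every cluster $e$ at least $\bar x_e$ blocks.

Let $Y_e$ be the number of blocks that $e$ receives in step 2. It is a sum of $k(L-2)\le2S$ independent indicators, and its mean is at least $\bar x_e$. By Hoeffding's inequality,

$$\Pr[Y_e<\bar x_e-D]\le\exp(-D^2/S)=S^{-2}.$$

Call the squares of shift $0$ *tiles*. A tile is *bad* if this event occurs for some cluster anchored in it. There are $O(S)$ such clusters, so a tile is bad with probability $O(1/S)$. If no tile is bad, step 3 supplies all missing blocks.

Let each tile control the random choices of all squares whose lower left corner it contains. These choices affect the bad events of at most four tiles. Each bad event depends on at most four controlling tiles, one from each parity class.

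Process the parity classes in turn. By Markov's inequality and a union bound, each tile can fix its choices so that each of its four conditional probabilities grows by a factor of at most $5$. Tiles of one class affect different events, so they can act simultaneously. At the end, every conditional probability is at most $5^4\cdot O(1/S)<1$. Since all choices are fixed, it is zero.

Each phase uses information from distance $O(L)$. For fixed $S$ and $R$, every linear program and sample space has bounded size, and only tiles near a BS need to be processed. This proves the bounds on radius and time.

Finally, with unit utilities and $\chi^*(d)\le S$, the value $\mathrm{OPT}^*(S)$ is the total number of packets, so all of them are sent. ∎

### Proof of Lemma 4

For a demand $x$, write $x'=\lceil x/2\rceil$, rounded coordinatewise. The standard patterns show that $\chi^*(x')\le\chi^*(x)/2+\Delta/2$. By Proposition 1,

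$$\chi(x')\le\chi(x)/2+\gamma,\qquad\text{where }\gamma=\Delta/2+2.\tag{3}$$

We use induction on $T$. If $T$ is below a suitable constant, add all patterns of the second cover and then delete those of the first.

For larger $T$, put $T'=\lfloor(T+1)/2+2\gamma\rfloor<T$, and fix a minimum cover $\zeta$ of $d'$. We write $+$ for the union of multisets. Since steps are reversible, it suffices to connect each of the two given covers to $\zeta+\zeta$.

Split such a cover into $\varphi_1+\varphi_2$, with at most $(T+1)/2$ patterns in each part. Let $x_i$ count the appearances of each cluster in $\varphi_i$, and let $\zeta_i$ be a minimum cover of $x_i'$. Then $\zeta_i+\zeta_i$ covers $x_i$, and $\zeta_1+\zeta_2$ covers $d'$. By (3), each of these multisets has at most $T'$ patterns, as does $\zeta$.

Apply the induction hypothesis four times, to the demands $x_1,x_2,d',d'$:

$$\varphi_1+\varphi_2\ \to\ (\zeta_1+\zeta_1)+\varphi_2\ \to\ (\zeta_1+\zeta_1)+(\zeta_2+\zeta_2)\ \to\ \zeta+(\zeta_1+\zeta_2)\ \to\ \zeta+\zeta.$$

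During each transformation, the unchanged part has at most $T'$ patterns, and the whole multiset covers $d$.

Let $\nu(T)$ be the resulting bound on the number of steps, and let $T+\xi(T)$ be the bound on the number of patterns. We obtain

$$\nu(T)\le8\nu(T'),\qquad\xi(T)\le\xi(T')+1+4\gamma.$$

The recursion has depth at most $\log T+O(1)$. Hence $\nu(T)=O(T^3)$ and $\xi(T)=O(\log T)$. ∎

### Proof of Theorem 3

The schedule $\psi$ exists by Proposition 1. The first phase uses $S+1$ blocks. By Lemma 4, each of the other three adds $O(\log S)$. The total stays below $2S$, so $M$ steps suffice in every phase. Each intermediate multiset covers the demand on $\mathcal D$, so step 4 gives every cluster enough blocks.

We check that intersecting clusters receive different blocks.

- Two intersecting clusters of $\mathcal D$ use step numbers that differ by at most one. A step only fills an unoccupied block or vacates an occupied one. If the two clusters received the same block, they would therefore belong to the same pattern, which is impossible.
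- A cluster of $\mathcal D$ that meets a cluster of $\mathcal E$ uses step $M$. It follows $\psi$, as do all clusters of $\mathcal E$.
- A cluster of $\mathcal D$ that meets a previously scheduled cluster outside $\mathcal D$ uses step $0$. Both keep their old blocks.

The clusters handled by a tile lie within distance $M+2$ of it. Tiles of one parity class are at least $2M+5$ apart, so their changes do not interact. Each of the four phases uses information from distance $O(M)=O(S^3)$. Breaking all ties by a fixed rule makes the algorithm deterministic. ∎

### Proof of Corollary 1

For pairs, Proposition 1 shows that $\chi^*(d)\le S-1$ implies $\chi(d)\le S$.

For the upper bound in hexagonal networks, apply Theorem 2 with $S-\lceil K\sqrt{S\log S}\rceil$ in place of $S$, where $K$ is a large enough constant.

For the lower bound, put $S'=S-\lfloor\sqrt S/(2\log^4S)\rfloor$. For large $S$, we have $S'+\lfloor\sqrt{S'}/\log^4S'\rfloor\ge S$. Theorem 1(a) gives a demand with $\chi^*(d)\le S'$ and $\chi(d)>S$. Hence $\rho(S)\le S'/S$, which gives the stated bound. ∎
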